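# Limits of Lasso-Type Penalties in Low-Rank Global Fréchet Regression for Distributional Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank global Fréchet regression combines a rank constraint with a lasso or fused lasso penalty. We determine how much this combination can gain when the design is well conditioned and the errors are sub-Gaussian on the grid of $M$ quantile levels. Our main result is a lower bound for global minimizers under a rank-$r$ constraint. It covers every non-random penalty, convex or not, that is a sum over the $p$ covariates of symmetric subadditive terms.

For coefficients with $k$ active covariates and $K$ change points, where $k/r$, $K/r$ and $M/p$ exceed a constant, the combination gains at most a logarithmic factor in worst-case risk over the rank constraint or a penalty alone, whichever is better. For coefficients of bounded variation, with the variation bound above an explicit threshold, we find the exact order of the best risk attainable with such penalties. The fused lasso attains it, and it can exceed the minimax risk by a factor of order $(p/r)^{1/3}$. Squaring the fused lasso penalty of each covariate, with suitable tuning, removes this factor.

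**Keywords:** Fréchet regression, distribution function responses, low-rank regularization, fused lasso, lower bounds

## 1 Introduction

Global Fréchet regression [13] relates a response in a metric space to Euclidean covariates. For distributions on the line under the Wasserstein metric, it leads to a linear model for quantile functions. With $p$ covariates and $M$ quantile levels, the parameter is a $p\times M$ matrix. Han and Huang [6] proposed estimating this matrix by least squares under a rank constraint, with a lasso or fused lasso penalty added. From $n$ observations, they state a squared Frobenius error of order $r(p+M)/n+\lambda pM/n$, where $r$ is the rank and $\lambda$ is the penalty level.

The first term is the usual rate of reduced-rank regression [2], and the second increases with $\lambda$. The bound therefore shows no benefit from the penalty, although a large benefit might be expected. A rank-$r$ matrix with $k$ nonzero rows and $K$ change points has about $r(k+K)$ free parameters. The rank alone leaves $r(p+M)$ of them, and the change points alone leave $kK$. It is natural to ask whether sharper analysis, better tuning or a nonconvex penalty would bring the estimator down to the smallest count.

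Earlier work does not settle this question. Bunea, She and Wegkamp [3] and Yang, Ma and Buja [15] obtained joint gains from sparsity and low rank by selecting whole rows or columns. Chen, Chan and Stenseth [4] used entrywise penalties on rank-one layers. On the negative side, Oymak et al. [12] showed that combining convex relaxations in compressed sensing does no better, in order, than using the best single one. Kliesch, Szarek and Jung [7] strengthened this conclusion. These are the results closest to ours, but they rely on convexity, and [12] also shows that suitable nonconvex programs avoid the obstruction. Lounici et al. [10] proved that the lasso can be inferior to the group lasso when there is no rank constraint. Zhang, Wainwright and Jordan [16] treated nonconvex coordinate-separable penalties by constructing poor local minima for a particular ill-conditioned design. We are not aware of a comparable lower bound for global minimizers under an exact rank constraint.

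In this work, we prove such a bound for every well-conditioned design. It covers all penalties that are additive over covariates and symmetric and subadditive within each covariate. It also allows the penalty to be chosen by an oracle from a large finite family. Under sub-Gaussian errors and the size conditions of Section 2.2, it has two consequences, stated here in units of the noise level divided by $n$.

- For sparse or piecewise constant coefficients, the worst-case squared error is at least of order $\min\{kK,rM\}$.
- For the class studied in [6], which has low rank and bounded variation, the term $rM$ can be improved to $\min\{rM,(rpw^2)^{1/3}\}$ and no further. Here $w$ is the variation in noise units. The minimax rate has $r^2$ in place of $rp$ inside the cube root, and a squared fused lasso attains it.

Section 2.1 describes the model and the estimators, and Section 2.2 states the results. Section 3 discusses their scope. The theorems are proved in the Appendix.

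## 2 Methodology

### 2.1 Model and Estimation

We condition on covariates $X_1,\dots,X_n\in[0,1]^p$ with average $\bar X$. The responses $Y_1,\dots,Y_n$ are independent random distributions on a common compact interval, whose length is unrestricted. Their quantile functions satisfy

$$
Q_{Y_i}(u)=Q(u|X_i)+\varepsilon_i(u),\qquad Q(u|x)=\alpha(u)+\beta^*(u)^\top(x-\bar X),\qquad \mathbb E\,\varepsilon_i(u)=0, \tag{2.1}
$$

where $Q(\cdot|x)$ is nondecreasing for every $x\in[0,1]^p$. They are observed at $u_m=m/M$, $m=1,\dots,M$.

Let $\mathbf B^*\in\mathbb R^{p\times M}$ have columns $\beta^*(u_m)$. Let $\widetilde{\mathbf X}\in\mathbb R^{n\times p}$ and $\widetilde{\mathbf Q}\in\mathbb R^{n\times M}$ be the column-centered matrices of covariates and observed quantiles. We write $b_j\in\mathbb R^M$ for the $j$-th row of $\mathbf B$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For a prescribed rank $r\ge1$, we study the global minimizers

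$$
\widehat{\mathbf B}\in\operatorname*{arg\,min}_{\operatorname{rank}(\mathbf B)\le r}\ \|\widetilde{\mathbf Q}-\widetilde{\mathbf X}\mathbf B\|^2+\mathcal J(\mathbf B). \tag{2.2}
$$

Tuning parameters are absorbed into $\mathcal J$. We call $\mathcal J$ a *lasso-type penalty* if $\mathcal J(\mathbf B)=\sum_{j=1}^pJ_j(b_j)$, where each $J_j:\mathbb R^M\to[0,\infty]$ is lower semicontinuous and

$$
J_j(0)=0,\qquad J_j(-b)=J_j(b),\qquad J_j(b+b')\le J_j(b)+J_j(b'). \tag{2.3}
$$

The functions $J_j$ may depend on the design and on the parameters of the model class, but not on the responses.

**Remark 1.** Put $\mathrm{TV}(b)=\sum_{m=2}^M|b_m-b_{m-1}|$ for $b\in\mathbb R^M$. The penalties of [6] correspond to $J_j(b)=\lambda_1\|b\|_1+\lambda_2\mathrm{TV}(b)$. Condition (2.3) also holds for all other seminorms, including trend filtering, wavelet penalties and the group lasso over covariates. It holds for SCAD, MCP, $\ell_q$ ($q\le1$) and counting penalties applied to entries or differences. It also allows each row to be restricted to a spline space.

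The constraint in [6] is $\operatorname{rank}(\mathbf B)=r$. For a continuous penalty, any minimizer under that constraint also solves (2.2), by density.

### 2.2 Theory

We assume the following throughout.

**(B1)** The eigenvalues of $\widehat\Sigma=n^{-1}\widetilde{\mathbf X}^\top\widetilde{\mathbf X}$ lie in $[\kappa^{-1},\kappa]$ for some $\kappa\ge1$.

**(B2)** $\mathbb E\exp\{\sum_m a_m\varepsilon_i(u_m)\}\le\exp(\sigma^2\|a\|^2/2)$ for all $i$ and all $a\in\mathbb R^M$.

Assumption (B1) requires $p<n$ and implies the restricted strong convexity condition of [6]. Under (B2), the rate $r(p+M)/n$ corresponds to $\sigma$ of order one. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$.

Our lower bounds use distributional responses generated by random transport maps.

**Proposition 2.1.** *Let $\mathbf B^*$ be any matrix whose last column is zero, and let $\beta^*$ interpolate its columns linearly, with $\beta^*(0)=0$. There is a model (2.1) with coefficient $\beta^*$ that satisfies (B2) and has the following properties.*

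*(a) $\varepsilon_i(u_M)=0$. Outside an event of probability at most $1/(100n)$, the other grid errors coincide with independent $N(0,\sigma^2)$ variables.*

*(b) $Q_{Y_i}=T_i\circ Q(\cdot|X_i)$ for independent and identically distributed increasing maps $T_i$ with $\mathbb E\,T_i=\mathrm{Id}$.*

*(c) After the support is rescaled to $[0,1]$, Assumptions (A1)–(A3) of [6] hold.*

*Proof.* Let $\xi_{im}$, $m<M$, be independent $N(0,\sigma^2)$ variables clipped at $\pm\Lambda$, where $\Lambda=\sigma\{2\log(200n^2M)\}^{1/2}$. Symmetric clipping preserves (B2), and it changes some variable with probability at most $1/(100n)$.

Take any $D\ge16M\max\{\Lambda,\max_m\|\beta^*(u_m)\|_1\}$ and set $\alpha(u)=Du$. For every $x\in[0,1]^p$, the function $Q(\cdot|x)$ maps $[0,1]$ onto $[0,D]$ with slope between $7D/8$ and $9D/8$. Moreover, $|MQ(u_m|x)/D-m|\le1/16$.

Let $\chi$ be the trapezoid equal to one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. Define

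$$
T_i(y)=y+\sum_{m<M}\xi_{im}\,\chi(My/D-m).
$$

Then $T_i$ fixes $0$ and $D$, $|T_i'-1|\le1/4$, and $\varepsilon_i(u_m)=\xi_{im}$. This proves (a) and (b).

For (c), each $Q(\cdot|x)$ is a homeomorphism, the covariance of $T_i$ is continuous and free of $X_i$, and $\beta^*$ has bounded variation. The process $\varepsilon_i/D$ is centered and $1$-Lipschitz, so Hoeffding's lemma gives the required sub-Gaussian increments. ∎

Next, we construct the coefficients on which (2.2) fails. Set

$$
t=10^{-4}\kappa^{-5/2},\qquad C_0=4t^{-2}.
$$

For integers $N,\ell\ge1$ with $N\ell\le M/2$, let $\Phi\in\mathbb R^{N\times M}$ have as rows the indicators of the first $N$ consecutive blocks of $\ell$ grid points, divided by $\sqrt\ell$. These rows are orthonormal.

Given integers $s\ge1$ and $r\le k\le p$, put $L=\lfloor k/r\rfloor$ and $N=sL$. Split $\{1,\dots,N\}$ into $s$ groups of size $L$. Let $\mathcal V\subset\{0,\pm1\}^N$ consist of the vectors with exactly one nonzero entry in each group.

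Draw one position from each group, uniformly and independently. On these positions, draw $r$ independent uniform sign patterns. Assign the patterns cyclically to the first $k$ covariates, obtaining $v_1,\dots,v_k\in\mathcal V$, and set

$$
b_j^*=\frac{t\sigma}{\sqrt n}\,\Phi^\top v_j\quad(j\le k),\qquad b_j^*=0\quad(j>k). \tag{2.4}
$$

The rank of $\mathbf B^*$ is at most $r$. It equals $r$ with probability at least $1-2^{r-s}$, because a subspace of dimension $d$ contains at most $2^d$ sign vectors.

**Theorem 2.2.** *Suppose (B1) holds, $k\le p$, $\min\{k,s\}\ge C_0r$ and $s\lfloor k/r\rfloor\ell\le M/2$. Draw $\mathbf B^*$ from (2.4) and generate the responses as in Proposition 2.1. Let $\mathcal G$ be any fixed finite family of lasso-type penalties. With probability at least*

$$
1-3|\mathcal G|e^{-t^2s}-\frac1{100n},
$$

*every solution of (2.2), for every $\mathcal J\in\mathcal G$, satisfies*

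$$
\|\widehat{\mathbf B}-\mathbf B^*\|^2>\frac{\|\mathbf B^*\|^2}{128}=\frac{t^2}{128}\cdot\frac{\sigma^2ks}{n}.
$$

The conclusion holds simultaneously over $\mathcal G$. It therefore applies to a grid search by the information criteria of [6], by cross-validation, or by an oracle that knows $\mathbf B^*$.

The proof rests on a conflict between two demands on the penalty. The rank constraint leaves any $r$ rows free, so the penalty must stop those rows from fitting noise. Recovery of $\mathbf B^*$, however, requires that typical rows of (2.4) can be approximated at small cost. We show that $L$ such approximations can be added to follow the signs of the noise on all $N$ blocks. By subadditivity, their sum is still cheap.

To state the consequences for a coefficient class $\mathcal B$, define the normalized worst-case risk

$$
\mathcal R(\widehat{\mathbf B};\mathcal B)=\frac n{\sigma^2}\sup\mathbb E\|\widehat{\mathbf B}-\mathbf B^*\|^2.
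$$

The supremum runs over models (2.1) that satisfy (B2) and have coefficient in $\mathcal B$. Let $\mathcal R_*(\mathcal B)$ be the infimum of this risk over all estimators. Let $\mathcal R_{\rm las}(\mathcal B)$ be its infimum over solutions of (2.2) with lasso-type penalties.

We begin with the structures that the lasso and fused lasso are designed to exploit. Let $\mathcal B_{\rm sp}$ consist of coefficients for which $\mathbf B^*$ has rank at most $r$, at most $k$ nonzero rows and at most $K$ nonzero columns. Define $\mathcal B_{\rm pc}$ in the same way, but count the columns that differ from the preceding column, with the zeroth column equal to zero.

**Theorem 2.3.** *Suppose (B1) holds, $k\le p$, $K\le M$, $\min\{k,K\}\ge4C_0r$ and $M\ge4C_0p$. For $\mathcal B=\mathcal B_{\rm sp}$ or $\mathcal B_{\rm pc}$,*

$$
\min\{kK,\ rM\}\ \lesssim\ \mathcal R_{\rm las}(\mathcal B)\ \lesssim\ \min\{kK\log M,\ rM\},
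$$

*whereas $\mathcal R_*(\mathcal B)\lesssim r(k+K)\log M$. The upper bound $rM$ is attained without a penalty. The upper bound $kK\log M$ is attained by a lasso-type penalty even without the rank constraint.*

For example, when $r=1$ and $k\asymp K\asymp\sqrt M$, every lasso-type penalty leaves a risk of order at least $M$. The minimax risk is $O(\sqrt M\log M)$.

We now turn to the class analyzed in [6]. Let $\mathcal B_{\rm bv}$ consist of functions $\beta^*$ whose values span at most $r$ dimensions and whose total variation, in the Euclidean norm, is at most $V$. Put

$$
w=\frac{V\sqrt{nM}}{\sigma},\qquad \Psi(d)=rp+\min\{rM,\ (r\,d\,w^2)^{1/3}\}.
$$

Neither $w$ nor the normalized risk changes when the support is rescaled.

**Theorem 2.4.** *Suppose (B1) holds, $r\le\min\{p,M/2\}$ and $w^2\ge r^3p$.*

*(a) $\mathcal R_{\rm las}(\mathcal B_{\rm bv})\asymp\Psi(p)$. This order is attained by (2.2) with $\mathcal J(\mathbf B)=\lambda\sum_j\mathrm{TV}(b_j)$.*

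*(b) $\mathcal R_*(\mathcal B_{\rm bv})\asymp\Psi(r)$. This order is attained by (2.2) with $\mathcal J(\mathbf B)=\lambda\sum_j\mathrm{TV}(b_j)^2$.*

*In each case, $\lambda\ge0$ is a suitable function of $(n,p,M,r,V,\sigma,\kappa)$.*

Part (a) shows how far the rate $r(p+M)/n$ can be improved for the estimator of [6]. It also shows that no other lasso-type penalty does better. The ratio $\Psi(p)/\Psi(r)$ is of order $(p/r)^{1/3}$ whenever $rp^3\le w^2\le r^2M^3/p$.

The penalty in (b) is a fused version of the elitist, or exclusive, lasso [8, 17]. It is additive over covariates and satisfies all of (2.3) except subadditivity. That hypothesis therefore cannot be dropped from (a).

**Remark 2.** The lower bounds on $\mathcal R_{\rm las}$ remain valid when the penalty is selected, using the data, from a fixed family. The family may have up to $\exp(c\min\{K,rM/k\})$ members in Theorem 2.3, and up to $\exp(c\Psi(p)/p)$ members in Theorem 2.4.

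Lastly, we consider the coefficient function itself. Let $\hat\beta$ interpolate the columns of $\widehat{\mathbf B}$ linearly, with constant extension to $[0,u_1]$.

**Theorem 2.5.** *Under the conditions of Theorem 2.4, the smallest worst-case value of $\mathbb E\int_0^1\|\hat\beta(u)-\beta^*(u)\|^2\,du$ over $\mathcal B_{\rm bv}$ is of order*

$$
\frac{\sigma^2\Psi(d)}{nM}+\frac{V^2}{M}.
$$

*Here $d=p$ for solutions of (2.2) with lasso-type penalties, and $d=r$ for arbitrary estimators based on the grid data. The two penalties of Theorem 2.4 attain these orders.*

For instance, take $r=1$, $p\asymp n$, $M\asymp n^2$ and $V=\sigma$. The reduced-rank bound gives an integrated squared error of order $\sigma^2n^{-1}$. The best lasso-type penalty gives $\sigma^2n^{-5/3}$, and the squared fused lasso gives the minimax order $\sigma^2n^{-2}$.

## 3 Conclusion

The known difficulty of combining sparsity with low rank is not confined to convex relaxations. Under the conditions of Theorem 2.3, it persists with an exact rank constraint, a nonconvex lasso-type penalty and global optimization. On the bounded variation class, the fused lasso can improve on reduced-rank regression, and Theorem 2.4 gives the best order it can reach.

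The results concern worst-case rates, and the constants have not been optimized. They apply to global minimizers at the prescribed rank, which are the estimators analyzed in [6]. They do not describe the output of a local algorithm, and we make no claim that (2.2) can be solved efficiently. Adaptive weights computed from the responses are not covered, nor are penalties that couple different covariates. The hard models have nearly white errors on the grid, which requires a support that is long relative to $\sigma$. Smoother errors may lead to different rates.

## A Appendix

### A.1 Technical Preliminaries

We use four standard facts.

**(F1)** If $f$ is an $a$-Lipschitz function of a standard Gaussian vector, each tail of $f-\mathbb Ef$ at $x>0$ is at most $e^{-x^2/(2a^2)}$ [1, Theorem 5.6].

**(F2)** In a product of $s$ finite probability spaces, the expected Hamming distance to a set $\mathcal A$ is at most $\{(s/2)\log(1/\mathbb P(\mathcal A))\}^{1/2}$. This follows by applying the bounded differences inequality [1, Theorem 6.2] to that distance.

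**(F3)** The unit ball of $\mathbb R^d$ has a $1/2$-net $\mathcal N_d$ with at most $5^d$ points, and it is contained in $2\operatorname{conv}(\mathcal N_d)$.

**(F4)** Call $z$ *$1$-sub-Gaussian* if $\mathbb Ee^{\langle a,z\rangle}\le e^{\|a\|^2/2}$ for all $a$. Then $\mathbb Ee^{\|Pz\|^2/4}\le2^{d/2}$ for every orthogonal projection $P$ of rank $d$. To see this, integrate the defining inequality over $a\sim N(0,P/2)$.

We normalize (2.2) by setting

$$
\Theta=\frac{\sqrt n}{\sigma}\mathbf B,\qquad Z=\frac{\widetilde{\mathbf X}^\top\mathcal E}{\sigma\sqrt n},\qquad \mathcal E=(\varepsilon_i(u_m))_{i,m}.
$$

Denote the rows of $\Theta$ and $Z$ by $\theta_j$ and $z_j$. Rescaling a penalty or its argument preserves (2.3), so we keep the same symbols for the penalties. Then $\widehat\Theta$ maximizes

$$
G(\Theta)=2\langle Z+\widehat\Sigma\Theta^*,\Theta\rangle-\langle\Theta,\widehat\Sigma\Theta\rangle-\mathcal J(\Theta) \tag{A.1}
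$$

over matrices of rank at most $r$. By (B1) and (B2), $Z/\sqrt\kappa$ is $1$-sub-Gaussian. With $\Delta=\widehat\Theta-\Theta^*$, the inequality $G(\widehat\Theta)\ge G(\Theta^*)$ gives

$$
\kappa^{-1}\|\Delta\|^2\le2\langle Z,\Delta\rangle+\mathcal J(\Theta^*)-\mathcal J(\widehat\Theta). \tag{A.2}
$$

### A.2 Proofs of Theorems

In the setting of Theorem 2.2, put

$$
\rho=t\sqrt s,\qquad R=4\rho\sqrt L=4t\sqrt N,\qquad \tau=1600\kappa^2\rho^2.
$$

Each active row of $\Theta^*$ has norm $\rho$, and

$$
\|\Theta^*\|^2=k\rho^2,\qquad 8k\rho^2\le rR^2\le16k\rho^2,\qquad \rho^2\ge4r,\qquad k\ge256\kappa^2r. \tag{A.3}
$$

Let $g$ be a standard Gaussian vector in $\mathbb R^{M-1}\times\{0\}$. For lower semicontinuous $J\ge0$ satisfying (2.3), define

$$
F_J(z)=\max_{\|\theta\|\le R}\{2\langle z,\theta\rangle-J(\theta)\}.
$$

This function is convex, nonnegative and $2R$-Lipschitz, and $F_J(0)=0$. In particular, $a\mapsto F_J(az)$ is nondecreasing for $a\ge0$. Call $J$ *strict* if

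$$
\mathbb EF_J(g/\sqrt\kappa)\le5\kappa R^2.
$$

The first lemma shows that a strict penalty can cheaply approximate very few of the possible signal rows. Its use of independent sums is in the spirit of Maurey's empirical method.

**Lemma A.1.** *Let $\mathcal A_J$ be the set of $v\in\mathcal V$ for which some $\theta$ satisfies*

$$
\|\theta-t\Phi^\top v\|\le\rho/4\qquad\text{and}\qquad J(\theta)\le\tau.
$$

*If $J$ is strict, then $|\mathcal A_J|/|\mathcal V|\le e^{-s/2048}$.*

*Proof.* Suppose the proportion is larger. The uniform law on $\mathcal V$ is a product over the $s$ groups. By (F2), a uniform $v$ differs from a Hamming-nearest point $v'\in\mathcal A_J$ in at most $s/64$ groups on average. Each such group contributes at most $4$ to $\|v-v'\|^2$, so

$$
\mathbb E\|t\Phi^\top(v-v')\|^2\le\rho^2/16.
$$

Using the approximant of $v'$ for $v$, we obtain a map $\vartheta:\mathcal V\to\mathbb R^M$ with

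$$
J(\vartheta(v))\le\tau\ \text{ for all }v,\qquad \mathbb E\|\vartheta(v)-t\Phi^\top v\|^2\le\rho^2/4. \tag{A.4}
$$

Let $\omega=\operatorname{sign}(\Phi g)$, which is uniform on $\{\pm1\}^N$. Label the positions in each group by $\mathbb Z/L\mathbb Z$. Draw independent uniform offsets $o_1,\dots,o_s$, independently of $g$. For $l=1,\dots,L$, let $v^{(l)}$ agree with $\omega$ at position $o_i+l$ of group $i$, for each $i$, and vanish elsewhere.

Each $v^{(l)}$ is uniform on $\mathcal V$, and $\sum_lv^{(l)}=\omega$. Given the offsets, these vectors are independent and symmetric. Define

$$
\bar\theta=\sum_{l=1}^L\{\vartheta(v^{(l)})-\vartheta(-v^{(l)})\},\qquad \eta=\bar\theta-2t\Phi^\top\omega.
$$

By (2.3), $J(\bar\theta)\le2L\tau=3200\kappa^2t^2N$.

The vector $\eta$ is the sum over $l$ of

$$
\vartheta(v^{(l)})-\vartheta(-v^{(l)})-2t\Phi^\top v^{(l)}.
$$

Each term is an odd function of $v^{(l)}$, so the terms are independent and centered given the offsets. By (A.4), each has second moment at most $\rho^2$. Hence $\mathbb E\|\eta\|^2\le L\rho^2=t^2N$.

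By Markov's inequality, $\|\eta\|\le\frac32t\sqrt N$ with probability at least $1/2$. On that event,

$$
\|\bar\theta\|\le R,\qquad \langle\Phi^\top\omega,\bar\theta\rangle\ge tN/2.
$$

We have $\mathbb E(g\mid\omega)=\sqrt{2/\pi}\,\Phi^\top\omega$ and $\sqrt{2/\pi}>3/4$. Jensen's inequality and $F_J\ge0$ now give

$$
\mathbb EF_J(g/\sqrt\kappa)\ge\frac12\Big(\frac{3tN}{4\sqrt\kappa}-3200\kappa^2t^2N\Big)=2150\kappa^2t^2N.
$$

This exceeds $5\kappa R^2=80\kappa t^2N$, so $J$ is not strict. ∎

The second lemma is used for the upper bounds. It is a uniform version of the noise bound behind total variation and wavelet estimation [5, 11].

**Lemma A.2.** *For every real $H\in[1,M]$, there is a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\lesssim p+H$ such that*

$$
a^\top Z\theta\le\|a\|\{\zeta\|\theta\|+\gamma\,\mathrm{TV}(\theta)\}\qquad(a\in\mathbb R^p,\ \theta\in\mathbb R^M).
$$

*Here $\gamma=C\sqrt{M/H}$ if $H<M$, and $\gamma=0$ if $H=M$.*

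*Proof.* We may assume that $Z$ is $1$-sub-Gaussian. First let $H<M$. We may also assume that $M$ is a power of two: pad $Z$ with zeros and extend $\theta$ by reflection, which at most doubles $M$, $\|\theta\|^2$ and $\mathrm{TV}(\theta)$.

Let $\theta^{[h]}$, $0\le h<M$, be the orthonormal Haar coefficients of $\theta$. At level $l$, the Haar vectors have disjoint supports of length $M2^{-l}$, and their entries sum to zero. Therefore

$$
\sum_{2^l\le h<2^{l+1}}|\theta^{[h]}|\le\sqrt{M2^{-l}}\ \mathrm{TV}(\theta).
$$

Set $\nu_h=(h/H)^{1/4}\mathbf 1\{h\ge H\}$ and $f(z)^2=\sum_h(|z^{[h]}|-\nu_h)_+^2$. Summing a geometric series over the levels gives

$$
\langle z,\theta\rangle\le f(z)\|\theta\|+\sum_h\nu_h|\theta^{[h]}|\le f(z)\|\theta\|+C\sqrt{M/H}\ \mathrm{TV}(\theta).
$$

Also, $f(z)^2\le\max_S\sum_{h\in S}\{(z^{[h]})^2-\nu_h^2\}$, where $S$ ranges over all sets of indices. For $1$-sub-Gaussian $z$, summing (F4) over $S$ yields

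$$
\mathbb Ee^{f(z)^2/4}\le\prod_h\big(1+\sqrt2\,e^{-\nu_h^2/4}\big)\le e^{CH}.
$$

By (F3), the asserted inequality holds with $\zeta=2\max_{a\in\mathcal N_p}f(Z^\top a)$. Jensen's inequality gives $\mathbb E\zeta^2\le16(p\log5+CH)$.

For $H=M$, use the same argument with every $\nu_h=0$. ∎

#### A.2.1 Proof of Theorem 2.2

By Proposition 2.1(a), we may replace the grid errors by Gaussian errors at a total cost of $1/(100n)$ in probability. Then $Z^\top a$ has the law of $(a^\top\widehat\Sigma a)^{1/2}g$.

Fix one penalty, and call a solution *accurate* if $\|\Delta\|^2\le k\rho^2/128$. By a union bound over $\mathcal G$, it suffices to show that an accurate solution exists with probability at most $3e^{-\rho^2}$. Note that an accurate solution satisfies $\|\widehat\Theta\|^2\le4k\rho^2$.

**Case 1: at least $r$ of $J_1,\dots,J_k$ are not strict.**

Let $I$ index $r$ of them. Since $\widehat\Sigma_{jj}\ge1/\kappa$, the variable $\sum_{j\in I}F_{J_j}(z_j)$ has mean greater than $5\kappa rR^2$. It is a $2R\sqrt{r\kappa}$-Lipschitz function of a standard Gaussian matrix. By (F1), it exceeds $4\kappa rR^2$ except with probability at most

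$$
e^{-rR^2/(8\kappa)}\le e^{-\rho^2}.
$$

Let $\Theta'$ have the maximizers defining $F_{J_j}(z_j)$ as its rows $j\in I$, and zeros elsewhere. It has rank at most $r$, and $\|\Theta'\|^2\le rR^2$. On the event above, (A.3) gives

$$
G(\Theta')\ge4\kappa rR^2-2\kappa\|\Theta^*\|\sqrt r\,R-\kappa rR^2\ge2\kappa rR^2\ge16\kappa k\rho^2.
$$

On the other hand, $2\widehat\Theta$ is feasible and $\mathcal J(2\widehat\Theta)\le2\mathcal J(\widehat\Theta)$. Thus

$$
G(\widehat\Theta)\ge G(2\widehat\Theta)\ge2G(\widehat\Theta)-2\langle\widehat\Theta,\widehat\Sigma\widehat\Theta\rangle,
$$

so $G(\widehat\Theta)\le2\kappa\|\widehat\Theta\|^2$. Since $G(\widehat\Theta)\ge G(\Theta')$, every solution has $\|\widehat\Theta\|^2\ge8k\rho^2$, and none is accurate.

**Case 2: fewer than $r$ of $J_1,\dots,J_k$ are not strict.**

*Step 1: a uniform noise bound.* Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^p$. Let $J_j$, $j\le k$, be strict, and let $a\in\mathcal N_k$. The vector $Z^\top a/\kappa$ is distributed as a multiple of $g$ with factor at most $\kappa^{-1/2}$. By (F1),

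$$
\mathbb P\{F_{J_j}(Z^\top a/\kappa)>6\kappa R^2\}\le e^{-R^2/8}.
$$

By (A.3), the union of these events has probability at most

$$
k5^ke^{-R^2/8}\le e^{2k-k\rho^2/r}\le e^{-\rho^2}.
$$

We work outside this union. Convexity and (F3) then give $F_{J_j}(Z^\top a/(2\kappa))\le6\kappa R^2$ for all $a\in\mathbb R^k$ with $\|a\|\le1$.

For $0<\|\theta\|\le R$, take the integer $h=\lfloor R/\|\theta\|\rfloor\ge R/(2\|\theta\|)$. Insert $h\theta$ into the definition of $F_{J_j}$ and use $J_j(h\theta)\le hJ_j(\theta)$. For every strict $J_j$, this gives

$$
a^\top Z\theta\le\kappa\|a\|\{J_j(\theta)+12\kappa R\|\theta\|\}\qquad(a\in\mathbb R^k,\ \|\theta\|\le R). \tag{A.5}
$$

*Step 2: most rows of an accurate solution are cheap.* Let $\widehat\Theta$ be accurate. Its penalty is finite, because $G(\widehat\Theta)\ge G(0)=0$. Let $I$ be the set of $j\le k$ for which $J_j$ is strict and $\|\hat\theta_j-\theta_j^*\|\le\rho/4$. At most $k/8$ rows violate the second requirement, so

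$$
|I|\ge7k/8-r\ge3k/4.
$$

For $j\in I$, we have $\|\hat\theta_j\|\le2\rho\le R$.

Replacing one row by zero does not increase the rank. Comparing $\widehat\Theta$ with the resulting matrix in (A.1) gives

$$
J_j(\hat\theta_j)\le2\langle z_j,\hat\theta_j\rangle+d_j,\qquad d_j=2\|(\widehat\Sigma\Delta)_j\|\,\|\hat\theta_j\|+\kappa\|\hat\theta_j\|^2. \tag{A.6}
$$

By the Cauchy–Schwarz inequality, $\sum_jd_j\le8\kappa k\rho^2$.

Let $I'=\{j\in I:J_j(\hat\theta_j)>\tau\}$. Put $c_j=\tau/J_j(\hat\theta_j)<1$ for $j\in I'$, and $c_j=0$ otherwise. The matrix $W$ with rows $c_j\hat\theta_j$ has rank at most $r$, and its column space lies in $\mathbb R^k$. Let $P$ be the orthogonal projection onto that space. Then $\|Pe_j\|=\sqrt{P_{jj}}$ and $\sum_{j\le k}\sqrt{P_{jj}}\le\sqrt{rk}$. By (A.5),

$$
\langle Z,W\rangle=\langle PZ,W\rangle=\sum_{j\in I'}c_j(Pe_j)^\top Z\hat\theta_j\le\kappa\sqrt{rk}\,(\tau+24\kappa R\rho).
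$$

Multiply (A.6) by $c_j$ and sum over $j$. Since $\sqrt{rk}\,R\le4k\rho$, we obtain

$$
\tau|I'|\le2\kappa\sqrt{rk}\,\tau+200\kappa^2k\rho^2\le\frac{\tau k}8+\frac{\tau k}8.
$$

Hence $|I\setminus I'|\ge k/2$.

*Step 3: conclusion.* For each $j\in I\setminus I'$, the row $\hat\theta_j$ shows that $v_j\in\mathcal A_{J_j}$. An accurate solution therefore forces

$$
\#\{j\le k:\ J_j\text{ is strict and }v_j\in\mathcal A_{J_j}\}\ge k/2.
$$

The sets $\mathcal A_{J_j}$ are non-random, and each $v_j$ is uniform on $\mathcal V$. By Lemma A.1 and Markov's inequality, this event has probability at most $2e^{-s/2048}\le2e^{-\rho^2}$. Adding the exceptional probability from Step 1 completes the proof. ∎

We record a consequence. Since $t^2s\ge4$, the probability in Theorem 2.2 is at least $1/2$ whenever $|\mathcal G|\le e^{t^2s/2}$. If $\mathcal B$ contains all the coefficients (2.4), then every estimator selected among the corresponding solutions satisfies

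$$
\mathcal R(\widehat{\mathbf B};\mathcal B)\ge t^2ks/256. \tag{A.7}
$$

#### A.2.2 Proof of Theorem 2.3

*Lower bound.* Take $\ell=1$ and $s=\lfloor\min\{K/2,rM/(2k)\}\rfloor$. Then $s\ge C_0r$ and $N\le M/2$. The matrices (2.4) have $s$ nonzero columns and at most $2s$ changes, so they belong to both classes. Inequality (A.7) gives the lower bound, including the version in Remark 2.

*Rank alone.* Take $\mathcal J=0$. Since $\operatorname{rank}(\Delta)\le2r$, inequality (A.2) gives $\|\Delta\|^2\lesssim r\|Z\|_{\rm op}^2$. By Lemma A.2 with $H=M$, the risk is $O(r(p+M))=O(rM)$.

*Counting penalty.* Let $q(\Theta)$ count the nonzero entries for $\mathcal B_{\rm sp}$, and the nonzero first differences within rows for $\mathcal B_{\rm pc}$. Its multiples are lasso-type penalties, and $q(\Theta^*)\le kK$. Matrices with $q=d$ lie in at most $(pM)^d$ subspaces of dimension $d$. Define

$$
\xi=\max_U\big\{\kappa^{-1}\|P_UZ\|^2-12\dim(U)\log(pM)\big\}_+,
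$$

where $U$ ranges over all these subspaces. By (F4),

$$
\mathbb E\xi\le4\sum_{d\ge1}2^{d/2}(pM)^{-2d}\le C.
$$

Since $q(\Delta)\le q(\widehat\Theta)+q(\Theta^*)$ and $p\le M$,

$$
2\langle Z,\Delta\rangle\le\frac{\|\Delta\|^2}{2\kappa}+C_1\{q(\widehat\Theta)+q(\Theta^*)\}\log M+C_1\xi
$$

for a constant $C_1$. With $\mathcal J=C_1(\log M)\,q$, inequality (A.2) gives a risk of order $kK\log M$. This argument does not use the rank constraint.

*Minimax upper bound.* We use least squares over $\mathcal B$ itself, with the standard analysis (compare [3, 15]). The error has rank at most $2r$ and at most $2k$ nonzero rows. These rows lie in a subspace of dimension at most $2K$, determined by the nonzero columns or change points.

There are at most $M^{2k+2K}$ choices of row set and subspace. By (F3) and a union bound, the largest squared operator norm of the corresponding restrictions of $Z$ has expectation $O((k+K)\log M)$. Inequality (A.2) with $\mathcal J=0$ gives the claim. ∎

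#### A.2.3 Proof of Theorem 2.4

*Upper bounds.* Put $x_j=\mathrm{TV}(\hat\theta_j)$ and $x_j^*=\mathrm{TV}(\theta_j^*)$. Minkowski's inequality gives $\|x^*\|\le w/\sqrt M$.

Let $P$ project onto the column space of $\Delta$, so that $P_{jj}\le1$ and $\sum_jP_{jj}\le2r$. Apply Lemma A.2 to each term of $\langle Z,\Delta\rangle=\sum_j(Pe_j)^\top Z\Delta_j$. This gives

$$
\langle Z,\Delta\rangle\le\sqrt{2r}\,\zeta\|\Delta\|+\gamma\sum_j\sqrt{P_{jj}}\,(x_j+x_j^*).
$$

For the fused lasso, take $\mathcal J(\Theta)=2\gamma\sum_j\mathrm{TV}(\theta_j)$. Then (A.2) yields

$$
\|\Delta\|^2\lesssim r\zeta^2+\gamma\|x^*\|_1\le r\zeta^2+\gamma w\sqrt{p/M}.
$$

For the squared penalty, take $\mathcal J(\Theta)=\lambda\sum_j\mathrm{TV}(\theta_j)^2$ with $\lambda=\gamma\sqrt{rM}/w$. Maximizing over $\|x\|$ shows that

$$
2\gamma\sqrt{2r}\,(\|x\|+\|x^*\|)+\lambda\|x^*\|^2-\lambda\|x\|^2\le6\gamma w\sqrt{r/M}.
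$$

Hence the Cauchy–Schwarz inequality and (A.2) give $\|\Delta\|^2\lesssim r\zeta^2+\gamma w\sqrt{r/M}$.

With $d=p$ and $d=r$, respectively, the two risks are therefore at most a constant times

$$
r(p+H)+w\sqrt{d/H}\ \mathbf 1\{H<M\}.
$$

The choice $H=\min\{M,(dw^2/r^2)^{1/3}\}\ge1$ gives $\Psi(d)$.

*Membership in the class.* For an integer $1\le N\le M/2$, take $\ell=\lfloor M/(2N)\rfloor\ge M/(4N)$. Let $\Theta^*=A\Phi$, where $A$ has columns $A_1,\dots,A_N$. The interpolated function $\beta^*$ has total variation at most $2\sigma(n\ell)^{-1/2}\sum_h\|A_h\|$. It thus belongs to $\mathcal B_{\rm bv}$ if

$$
\operatorname{rank}(A)\le r\qquad\text{and}\qquad4\sqrt N\sum_h\|A_h\|\le w. \tag{A.8}
$$

*Lower bound in (b).* Let $A$ range over $\{0,t\}^{d\times N}$, padded with zero rows. Condition (A.8) holds if $\min\{d,N\}\le r$ and $dN^3\le w^2$. Generate the responses by Proposition 2.1, with a common value of $D$.

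With Gaussian errors, two hypotheses differing in one entry have Kullback–Leibler divergence at most $\kappa t^2/2$. By Pinsker's inequality and Proposition 2.1(a), the actual data laws are within total variation distance $1/2$. Assouad's lemma [14, Theorem 2.12] then gives a worst-case expected Hamming error of at least $dN/4$.

Rounding the entries of $\widehat\Theta\Phi^\top$ to $\{0,t\}$ shows that $\mathcal R_*\ge t^2dN/16$. The two choices

$$
(d,N)=(p,r),\qquad (d,N)=\big(r,\ \lfloor\min\{M/2,(w^2/r)^{1/3}\}\rfloor\big)
$$

give $\mathcal R_*\gtrsim\Psi(r)$.

*Lower bound in (a).* Put $S=\min\{rM,(rpw^2)^{1/3}\}$, $k=p$ and $s=\lfloor S/(2p)\rfloor$. If $\min\{p,s\}<C_0r$, then $\Psi(p)\lesssim\Psi(r)$, and the lower bound in (b) applies to every estimator.

Otherwise, use (2.4). Here $N=s\lfloor p/r\rfloor\le S/(2r)\le M/2$. The matrix $A$ has $s$ nonzero columns, each of norm $t\sqrt p$, so

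$$
4\sqrt N\sum_h\|A_h\|\le\frac{4tS^{3/2}}{\sqrt{rp}}\le w.
$$

Thus (A.8) holds. In this case $ps\asymp S\asymp\Psi(p)$, so (A.7) proves the lower bound and the version in Remark 2. ∎

#### A.2.4 Proof of Theorem 2.5

The interpolant of a matrix $\mathbf A$ has squared $L^2$ norm at most $2\|\mathbf A\|^2/M$. On each grid cell, $\beta^*$ differs from its own interpolant by at most its variation on that cell. The squared interpolation error is therefore at most $V^2/M$, and the upper bounds follow from Theorem 2.4.

Conversely,

$$
\int_0^1\|(1-y)a+yb\|^2\,dy\ge\frac{\|a\|^2+\|b\|^2}6,
$$

so the interpolant of $\mathbf A$ has squared norm at least $\|\mathbf A\|^2/(6M)$ on $[u_1,1]$. All coefficients used in Section A.2.3 are linear interpolants. For such coefficients, projecting an arbitrary estimator onto the space of interpolants in $L^2[u_1,1]$ does not increase its error. This gives both lower bounds of order $\sigma^2\Psi(d)/(nM)$.

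Finally, take no noise, $\alpha(u)=4MVu$ and

$$
\beta_\pm^*(u)=\pm\frac V2\,\chi(Mu-1/2)\,e_1.
$$

Both choices define models (2.1) with coefficient in $\mathcal B_{\rm bv}$, and they produce identical grid data. Their squared $L^2$ distance is at least $V^2/(2M)$. By the two-point argument [9], every estimator has worst-case integrated squared error at least $V^2/(8M)$. Combining the two lower bounds completes the proof. ∎
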